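# A Short Proof of Exact Minimaxity for Predictive Density Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liang and Barron showed that, in location, scale, and linear regression families, the predictive density based on a uniform prior for location and log-scale is best invariant, extended Bayes, and exactly minimax under Kullback–Leibler loss. We obtain all of these cases from one lower bound on Bayes risk, expressed through the overlap of a prior with its translates. The bound follows from $\log x\le x-1$ and an exchange of integrals. It needs no moment, continuity, or positivity condition on the error density. A separate short argument gives their Hunt–Stein theorem for amenable groups.**

***Index Terms*—Extended Bayes, Haar measure, Hunt–Stein, invariance, Kullback–Leibler divergence, minimax risk, predictive density estimation.**

## I. Introduction

Let $Y$ be observed data and $\tilde Y$ data yet to be seen, with joint density $p(y,\tilde y|\theta)$. A procedure is a measurable function $q(\tilde y|y)\ge0$ with $\int q(\tilde y|y)\,d\tilde y\le1$. Its loss and risk, both in $[0,\infty]$, are

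$$L_q(\theta,y)=\int p(\tilde y|y,\theta)\log\frac{p(\tilde y|y,\theta)}{q(\tilde y|y)}\,d\tilde y,\qquad R(\theta,q)=\mathbb E_{Y|\theta}L_q(\theta,Y). \tag{1}$$

Logarithms are natural. It is enough to consider densities, since the singular part of a predictive distribution does not enter the loss. For a proper prior density $w$, write $R_w(q)=\int R(\theta,q)w(\theta)\,d\theta$. The problem is to attain the minimax risk $\inf_q\sup_\theta R(\theta,q)$, which is also the minimax redundancy for coding $\tilde Y$ given $Y$.

The main result of Liang and Barron [13, Theorems 1–5 and 1′] solves this problem for location, scale, location-scale, and regression families. The best invariant procedure $q^*$, which is generalized Bayes for the uniform prior on location and log-scale, is extended Bayes and minimax. We give one proof for all of these families, with explicit priors and without the moment assumptions of those theorems.

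### A. Earlier Proofs

Three general methods are available.

The first [13, Secs. III–IV] compares $q^*$ with the Bayes rule for a proper prior, using the chain rule and Jensen's inequality. The resulting bound is an average Kullback–Leibler divergence between the prior and a random translate of it. This divergence is unbounded, so each family needs its own moment conditions and estimates.

The second is the Hunt–Stein method [9], [3], which averages a procedure over the group. The version in [13, Sec. V and App. E] uses vague limits of measures and a semicontinuity theorem, and it assumes continuous, positive marginal densities.

The third goes back to Girshick and Savage [6]. One takes increasingly diffuse priors, shows after a change of variables that their Bayes rules converge to the invariant rule, and passes to the limit in the risk. Kubokawa, Marchand, Strawderman, and Turcotte [10] treat predictive densities in this way, including restricted parameter spaces. Maruyama and Strawderman [14] simplify the method for point estimation by using Gaussian priors.

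There are also direct calculations for the normal [5] and gamma [12] families. For best invariance of $q^*$, see [15], [16], [13], [2].

### B. The Overlap Bound

For a location family, our bound says that every procedure $q$ and every proper prior density $w$ satisfy

$$1+R_w(q)\ \ge\ \mathbb E\left[\bigl(1+L_{q^*}(0,Z)\bigr)\int\min\{w(\theta),w(\theta+T)\}\,d\theta\right].$$

Here $Z$ is the error vector and $T$ is drawn from the uniform-prior posterior given $Z$. As $w$ spreads out, the inner integral tends to one, and the theorem follows. Bayes rules for proper priors are never formed, and no limit is taken inside a logarithm.

The ingredients have earlier sources. A second parameter drawn from the formal posterior appears in [13, Lemma 3]. Its symmetry with the first parameter is the basis of Eaton's work on admissibility [4], and related kernels are used in [12], [18]. The first step of our proof is the familiar linear lower bound on relative entropy (compare [13, Lemma 5]). The minimum of a prior and its translate occurs in Ziv–Zakai bounds [1]. The approximation of right Haar posteriors by means of nearly invariant priors was studied by Stone [17], and its finitely additive counterpart by Heath and Sudderth [8]. The contribution here is the inequality and the short proof it gives. We claim no priority for minimaxity without moments.

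Section II records the invariance of $q^*$. Section III proves the bound, and Section IV applies it to complete the proof of the main result. Section V, which is independent of these, proves the Hunt–Stein theorem of [13]. Section VI contains discussion, and the Appendix treats the particular priors used in [13].

## II. Invariant Strategies

We use group notation so that all the families are handled at once. For a location family, read $\theta z$ as $\theta+z$, $e$ as $0$, and $d\theta$ as Lebesgue measure. The factors $J_g$ and $c_g$ below are then equal to one.

Let the parameter space be a locally compact, second countable group $G$ with identity $e$ and right Haar measure $d\theta$. Thus, for positive constants $c_g$,

$$\int f(\theta g)\,d\theta=\int f(\theta)\,d\theta,\qquad \int f(g\theta)\,d\theta=c_g\int f(\theta)\,d\theta. \tag{2}$$

Prior densities are taken with respect to $d\theta$. The group acts, jointly measurably, on the Euclidean spaces of $y$ and $\tilde y$ by continuously differentiable maps with absolute Jacobians $J_g$. The model is $(Y,\tilde Y)=(\theta Z,\theta\tilde Z)$, where $(Z,\tilde Z)$ has any known joint density. A change of variables gives

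$$p(gy|g\theta)J_g(y)=p(y|\theta),\qquad p(g\tilde y|gy,g\theta)J_g(\tilde y)=p(\tilde y|y,\theta). \tag{3}$$

The marginal, posterior, and predictive densities under the prior $d\theta$ are

$$p^*(y)=\int p(y|\theta)\,d\theta,\qquad \pi(\theta|y)=\frac{p(y|\theta)}{p^*(y)},\qquad q^*(\tilde y|y)=\int p(\tilde y|y,\theta)\,\pi(\theta|y)\,d\theta. \tag{4}$$

So that $q^*$ is defined, we assume $p^*(y)<\infty$ for almost every $y$. This is verified for our families in Section IV.

By (2) and (3), $p^*(y)=c_gJ_g(y)p^*(gy)$. The set $\{p^*=0\}$ is therefore invariant and has the same probability under every $\theta$. That probability is zero, because its integral over $\theta$ is $\int_{\{p^*=0\}}p^*(y)\,dy=0$. From now on we work on the invariant set where $0<p^*(y)<\infty$.

*Definition 1:* Call $q$ *invariant* if $q(g\tilde y|gy)J_g(\tilde y)=q(\tilde y|y)$ for all $g,y,\tilde y$.

For such $q$, changing variables in (1) gives $L_q(\theta,\theta z)=L_q(e,z)$. In particular, the risk is constant.

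*Proposition 1:* If $\theta'$ has density $\pi(\cdot|y)$, then $g\theta'$ has density $\pi(\cdot|gy)$. Moreover, $q^*$ is invariant.

*Proof:* From (3) and the transformation rule for $p^*$ we have $\pi(g\theta|gy)=c_g\pi(\theta|y)$. Hence, by (2),

$$\int f(\theta)\,\pi(\theta|gy)\,d\theta=\int f(g\theta)\,\pi(\theta|y)\,d\theta$$

for every $f\ge0$, which is the first claim. For the second, take $f(\theta)=p(g\tilde y|gy,\theta)J_g(\tilde y)$ and use (3). ∎

Write $\ell(z)=L_{q^*}(e,z)$. The constant risk of $q^*$ is $R^*=\mathbb E\,\ell(Z)$.

## III. Minimaxity From the Overlap of Priors

*Definition 2:* A procedure with constant risk $C$ is *extended Bayes* along the proper priors $w_k$ if $\inf_qR_{w_k}(q)\to C$.

For finite $C$ this says that the Bayes risk difference tends to zero. The form above also makes sense for $C=\infty$.

Let $T$ have conditional density $\pi(\cdot|Z)$ given $Z$. Define the *overlap* of a proper prior density $w$ by

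$$A_w(g)=\int\min\{w(\theta),w(\theta g)\}\,d\theta .$$

*Theorem 1 (Overlap Bound):* For every procedure $q$ and every proper prior density $w$,

$$1+R_w(q)\ \ge\ \mathbb E\bigl[(1+\ell(Z))\,A_w(T)\bigr]. \tag{5}$$

Consequently, if $A_{w_k}(g)\to1$ for each $g$, then $q^*$ is extended Bayes along $w_k$ and minimax, and the minimax and maximin risks both equal $R^*$.

*Proof:* Put

$$t(\theta,y)=\int p(\tilde y|y,\theta)\,\frac{q(\tilde y|y)}{q^*(\tilde y|y)}\,d\tilde y,$$

where the integral is over $\{\tilde y:0<q^*(\tilde y|y)<\infty\}$. By (4), this set has full probability under $p(\cdot|y,\theta)$ for $\pi(\cdot|y)$-almost every $\theta$. For those $\theta$, the inequality $\log(q/q^*)\le q/q^*-1$ gives the first relation below. The second holds by the definition of $q^*$:

$$L_q(\theta,y)+t(\theta,y)\ge1+L_{q^*}(\theta,y),\qquad \int t(\theta,y)\,\pi(\theta|y)\,d\theta\le\int q(\tilde y|y)\,d\tilde y\le1. \tag{6}$$

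Since $L_q$ and $t$ are nonnegative, it follows that for any $\theta'$

$$w(\theta)L_q(\theta,y)+w(\theta')\,t(\theta,y)\ \ge\ \min\{w(\theta),w(\theta')\}\bigl(1+L_{q^*}(\theta,y)\bigr). \tag{7}$$

Integrate (7) over $(\theta,y,\theta')$ against the symmetric weight

$$p(y|\theta)\,\pi(\theta'|y)=p(y|\theta')\,\pi(\theta|y). \tag{8}$$

Every term is nonnegative, so we may integrate in any order.

- In the first term, use the left form of (8) and integrate out $\theta'$. The result is $R_w(q)$.
- In the second term, use the right form and integrate out $\theta$. By (6), the result is at most $\iint w(\theta')p(y|\theta')\,dy\,d\theta'=1$.
- On the right side of (7), fix $\theta$. By Proposition 1, the left form of (8) is the density of $(y,\theta')=(\theta Z,\theta T)$. Since $L_{q^*}(\theta,\theta Z)=\ell(Z)$, integration over $\theta$ gives $\mathbb E[(1+\ell(Z))A_w(T)]$.

This proves (5).

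If $A_{w_k}\to1$ pointwise, then (5) and Fatou's lemma give $\liminf_k\inf_qR_{w_k}(q)\ge R^*$. On the other hand,

$$\inf_qR_{w_k}(q)\ \le\ \sup_w\inf_qR_w(q)\ \le\ \inf_q\sup_\theta R(\theta,q)\ \le\ R^*.$$

The remaining claims follow. ∎

Invariant procedures have constant risk, so an invariant minimax procedure is automatically best invariant. The next statement adds uniqueness, and it holds even when no priors with overlap tending to one exist.

*Proposition 2:* Every invariant $q$ has risk at least $R^*$. If its risk equals $R^*<\infty$, then $q=q^*$ almost surely under every $\theta$.

*Proof:* We saw that $0<q^*(\tilde Y|Y)<\infty$ almost surely for almost every $\theta$. By invariance this holds for every $\theta$. Let $V=q(\tilde Z|Z)/q^*(\tilde Z|Z)$.

Invariance gives $t(\theta,\theta z)=t(e,z)$. By (2), the integral of the second term of (7) is then

$$\mathbb E\Bigl[t(e,Z)\int w(\theta T)\,d\theta\Bigr]=\mathbb EV,$$

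so $\mathbb EV\le1$. Hence $R(e,q)\ge R^*+\mathbb E[V-1-\log V]$. The last integrand is nonnegative and vanishes only at $V=1$. ∎

## IV. Exact Minimax Rules for Location, Scale, and Regression

Consider the linear model

$$Y=x\beta+\sigma Z,\qquad \tilde Y=\tilde x\beta+\sigma\tilde Z,\qquad \beta\in\mathbb R^d, \tag{9}$$

where $x$ and $\tilde x$ are known matrices and $x$ is $M\times d$ of rank $d\ge0$. The scale is either known, in which case we take $\sigma=1$, or unknown. An unknown scale ranges over $(0,\infty)$ or over $\mathbb R\setminus\{0\}$, and then we require $M\ge d+1$.

This model includes the following cases from [13].

- *Location* (Theorems 1 and 1′): $x$ is a stack of $m\ge1$ identity matrices and $\sigma=1$.
- *Scale* (Theorem 2): $d=0$.
- *Multivariate location with univariate scale* (Theorem 3): $x$ is a stack of $m\ge2$ identity matrices.
- *Regression* (Theorems 4 and 5): $x$ is a design matrix, and the scale is known or unknown.

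In the first and third cases $\tilde x$ is also a stack of identity matrices. Using $1/\sigma$ as the parameter, as [13] does in places, leaves the measure $d\sigma/|\sigma|$ unchanged.

*Theorem 2:* In model (9), let $(Z,\tilde Z)$ have any joint density. Let $q^*$ be the generalized Bayes procedure for the prior $d\beta\,d\sigma/|\sigma|$, or $d\beta$ if the scale is known. Then $q^*$ is well defined, has constant risk, and is best invariant, extended Bayes, and minimax. The minimax and maximin risks agree.

*Proof:* The parameters $\theta=(\beta,\sigma)$ form a group under

$$(\beta,\sigma)(b,s)=(\beta+\sigma b,\ \sigma s),$$

which acts as in (9). The stated prior satisfies (2), with $c_{(b,s)}=|s|^{-d}$.

We first check that $p^*$ is finite. Choose $d$ independent rows of $x$, and one further row if the scale is unknown. Let $x_0$ be this submatrix, $u$ the corresponding part of $y$, and $f$ the density of the corresponding errors. For known scale, $\int p(u|\theta)\,d\theta=1/|\det x_0|$. For unknown scale, the square matrix $B=[\,x_0\ \ u\,]$ is nonsingular for almost every $u$, and the substitution $v=(-\beta/\sigma,1/\sigma)$ gives

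$$\int p(u|\theta)\,d\theta=\iint f\Bigl(\frac{u-x_0\beta}{\sigma}\Bigr)\frac{d\beta\,d\sigma}{|\sigma|^{d+2}}\le\int f(Bv)\,dv=\frac1{|\det B|}.$$

In either case $\int p(u|\theta)\,d\theta$ is the integral of $p^*(y)$ over the remaining coordinates of $y$. So $p^*$ is finite almost everywhere.

For $k\ge2$, let $w_k$ be the prior density that is constant on

$$F_k=\{(\beta,\sigma):\ |\beta_i|\le k^2\text{ for all }i,\ \ 1/k\le|\sigma|\le k\}$$

and zero elsewhere. Then $A_{w_k}(b,s)$ is the probability under $w_k$ that $(\beta+\sigma b,\sigma s)\in F_k$. Given $\sigma$, each $\beta_i$ is uniform on an interval of length $2k^2$ and is moved by at most $k|b_i|$. For unknown scale, $\log|\sigma|$ is uniform on an interval of length $2\log k$ and is moved by $\log|s|$. Therefore

$$1-A_{w_k}(b,s)\le\frac{\sum_i|b_i|}{2k}+\frac{\bigl|\log|s|\bigr|}{2\log k}\longrightarrow0,$$

and Theorem 1 applies. ∎

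## V. Hunt–Stein Analysis With Root Densities

The proof of the main result is complete. Liang and Barron also give an existence theorem [13, Theorem 6] that does not presuppose a proper Haar posterior. We prove it by the classical averaging method [3], [11], applied to square roots of densities. These lie in a Hilbert space, where weak compactness and Fatou's lemma replace the theory of vague limits.

*General Group Setup:* Let $P_\theta$, $\theta\in\Theta$, be laws of $(Y,\tilde Y)$ with Lebesgue densities. A measurable group $G$ acts on $\Theta$, and acts jointly measurably on each sample space, so that $(gY,g\tilde Y)\sim P_{g\theta}$ when $(Y,\tilde Y)\sim P_\theta$. As in the proof in [13], $G$ carries a nonzero sigma-finite measure, such as Haar measure, whose null sets are preserved by right translation. Let $\rho$ be an equivalent probability measure.

A procedure is now a subprobability kernel $Q(\cdot|y)$. Put $Q^g(B|y)=Q(gB|gy)$, so that

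$$(Q^a)^g=Q^{ag},\qquad R(\theta,Q^g)=R(g\theta,Q). \tag{10}$$

The procedure is invariant if $Q^g=Q$ for all $g$. Amenability means that there are probability measures $\lambda_j$ on $G$ with

$$\int\bigl(\phi(ag)-\phi(a)\bigr)\lambda_j(da)\to0 \tag{11}$$

for all $g$ and all bounded measurable $\phi$.

*Theorem 3:* If $G$ is amenable, then for each procedure $Q$ there is an invariant procedure $Q'$ with $\sup_\theta R(\theta,Q')\le\sup_\theta R(\theta,Q)$.

*Proof:* Let $r=\sup_\theta R(\theta,Q)$. A dominated family of probabilities has a countable mixture whose null sets are exactly the sets null for the whole family [7]. Let $\mu$ and $\tilde\mu$ be such mixtures for the marginals of $Y$ and of $\tilde Y$. The group preserves their null sets, because it permutes each family of marginals. Each $P_\theta$ has a density with respect to $\mu\times\tilde\mu$, because it lives where the Lebesgue densities of $\mu$ and $\tilde\mu$ are positive. In this proof, densities refer to these measures.

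Discard the part of $Q(\cdot|y)$ singular to $\tilde\mu$, which leaves the risk unchanged. Write the density of the rest as $s_0^2$, with $s_0\ge0$. Densities of kernels are always taken in jointly measurable versions. Then $s_0$ belongs to

$$K=\Bigl\{s\in L^2(\mu\times\tilde\mu):\ s\ge0,\ \int s^2d\tilde\mu\le1\ \text{a.e.},\ \ \sup_\theta R(\theta,s^2)\le r\Bigr\}.$$

The set $K$ is bounded. It is convex by Minkowski's inequality and the convexity of $-\log$. To see that it is closed, let $s_n\to s$ in norm. Along a subsequence, $s_n\to s$ almost everywhere and $\int s_n^2d\tilde\mu\to\int s^2d\tilde\mu$ for almost every $y$. With $p=p(\tilde y|y,\theta)$, the loss of $s_n^2$ is

$$\int\Bigl(p\log\frac p{s_n^2}-p+s_n^2\Bigr)d\tilde\mu+\Bigl(1-\int s_n^2\,d\tilde\mu\Bigr).$$

Both parentheses are nonnegative, so Fatou's lemma gives $R(\theta,s^2)\le r$. Thus $K$ is weakly compact.

On root densities, the map $Q\mapsto Q^g$ takes the linear form

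$$U_gs(y,\tilde y)=s(gy,g\tilde y)J_g(\tilde y)^{1/2},$$

where $J_g$ is now the density of $B\mapsto\tilde\mu(gB)$. By (10), $U_g$ maps $K$ into $K$ and $U_gU_a=U_{ag}$.

For $s,s'\in K$ we have $\|U_gs-U_gs'\|^2=\int h(gy)\,\mu(dy)$, where $h=\int(s-s')^2d\tilde\mu\le2$. Since $g$ preserves null sets, this tends to zero with $\int h\,d\mu=\|s-s'\|^2$. So $U_g$ is norm continuous on $K$. It is also weakly continuous there, because preimages of closed half-spaces are closed and convex.

The averages $\bar s_j=\int U_as_0\,\lambda_j(da)$ lie in $K$. Taking $\phi(a)=\langle f,U_as_0\rangle$ in (11), for each $f\in L^2$, shows that $U_g\bar s_j-\bar s_j\to0$ weakly. Any weak subsequential limit of $\bar s_j$ is therefore fixed by every $U_g$. Its square defines a procedure $Q_1$ with risk at most $r$ such that, for each $g$, $Q_1^g(\cdot|y)=Q_1(\cdot|y)$ for almost every $y$.

The exceptional sets are removed by the standard argument of [11, Sec. 6.5]. Let $\bar Q=\int Q_1^a\,\rho(da)$, and let $E$ be the set of $y$ at which $Q_1^a(\cdot|y)=\bar Q(\cdot|y)$ for $\rho$-almost every $a$. This set is measurable, since equality can be tested on a countable generating algebra. By Fubini's theorem, $\mu(E)=1$ and $\bar Q=Q_1$ almost everywhere.

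For $y\in E$, the identity $Q_1^a(gB|gy)=Q_1^{ag}(B|y)$ shows that $gy\in E$ and $\bar Q(gB|gy)=\bar Q(B|y)$. Take $Q'=\bar Q$ on $E$ and $Q'=0$ elsewhere. ∎

The continuity and positivity assumptions of [13, Theorem 6] were not needed.

## VI. Discussion and Conclusion

The simplification comes from (7). Because the loss is nonnegative, the part of the prior that is not shared with its translate can be thrown away. What remains is weighted by an overlap, which lies in $[0,1]$. Convergence for each fixed translation is then enough, whatever the tails of $T$. This is why one count of the boundary of a box serves for all the families, including regression with unknown scale and nonnormal, dependent errors.

The bound is also nonasymptotic. When $R^*<\infty$, it reads

$$R^*-\inf_qR_w(q)\le\mathbb E\bigl[(1+\ell(Z))(1-A_w(T))\bigr].$$

It does not always give the best rate. For normal location with $N(0,kI)$ priors, the right side has order $k^{-1/2}$, whereas the argument in [13] gives $k^{-1}$. The rate plays no part in the theorems proved here, but it matters for admissibility. We have not treated admissibility, nor the separate fact that the minimax risk is infinite when too few observations are available [13, Proposition 4].

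## Appendix

We check that the priors exhibited in [13] also satisfy the condition of Theorem 1. Thus $q^*$ is extended Bayes along those same sequences, with no moment conditions.

Under those priors, $\beta=a_kU$ and $\log|\sigma|=W/\alpha_k$, where $a_k\to\infty$ and $\alpha_k\to0$. The vector $U$ is normal or has density proportional to $(1+\|u\|)^{-d-1}$. The variable $W$ has the Laplace density, the sign of $\sigma$ is fair, and the three are independent. When both parameters are present, $a_k=k^4$ and $\alpha_k=1/\sqrt{\log k}$. So $\sigma/a_k\to0$ almost surely whenever there is a location parameter.

By (2), $1-A_w(g)$ is the total variation distance between the laws of $\theta$ and $\theta g$ under $w$. Let $\delta_U(h)$ be the total variation distance between the laws of $U$ and $U+h$, and define $\delta_W$ likewise. Both are bounded by one, and both tend to zero as $h\to0$ by continuity of translation in $L^1$. Since $(b,s)=(b,1)(0,s)$, the triangle inequality gives

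$$1-A_{w_k}(b,s)\le\mathbb E\,\delta_U(\sigma b/a_k)+\delta_W(\alpha_k\log|s|),$$

where the term for an absent parameter is omitted. The right side tends to zero by bounded convergence.
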